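# HOW MUCH CAN A FRACTIONAL MODEL GAIN OVER NEWTON'S METHOD?

Claude

*Autonomous unpublished manuscript*

**Abstract:** The fractional model for a system of $n$ nonlinear equations contains a free level vector, which changes the length of the Newton step but not its direction. We determine how much the best level vector can improve the worst-case error of one step. We assume that $n\ge2$ and that the Jacobian is continuous and nonsingular, and take the worst case over all starting points and solutions in a ball, so that the right-hand side varies. If the best fractional step reduces an error $r$ to $O(r^2)$, then away from the boundary the Newton step reduces it to $O(r^2\ln(1/r))$, and the logarithm cannot be removed. More generally, the accuracy of the Newton directions controls the accuracy of the Newton step lengths. Our estimate is independent of $n$ and is sharp, up to an absolute constant, for every concave Dini modulus. As a consequence, for $C^2$ systems with $n\ge 2$ and uniformly nonsingular Jacobians, the trust region Newton method has a complexity bound of the standard form in which the Lipschitz constant of the Jacobian is replaced by a bound on only that part of the second derivative which no fractional model can reproduce.

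**Key words:** *nonlinear equations, fractional model, Newton path, trust region, complexity*

**Mathematics Subject Classification:** *65H10*

## 1 Introduction

Let $F:R^n\to R^n$ have Jacobian matrix $J(x)$, and consider the system

$$F(x)=0. \tag{1.1}$$

Newton's method replaces $F(x+d)$ by the linear model $F(x)+J(x)d$ and takes the step $s=-J(x)^{-1}F(x)$. Zeng and Ni [13] proposed to use instead the fractional model

$$M_F(x+d)=F(x)+\frac{J(x)d}{1-a^Td}, \tag{1.2}$$

a relative of Davidon's conic model [1]. The vector $a$ is called the level vector, and the zero of (1.2) is $d=s/(1+a^Ts)$. In [13], $a$ is chosen to satisfy an interpolation condition that the linear model lacks. The convergence rate obtained there is quadratic, as it is for the related rational methods in [8, 9].

In this paper we ask how much any choice of $a$ can gain. Is there a class of systems on which the best fractional step has a much better guarantee than the Newton step? For $n=1$ there is, since a suitable $a$ reaches the root at once, however bad the Newton step may be.

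For $n\ge2$ we prove that the gain is at most logarithmic, provided that the guarantee is uniform in the right-hand side, as guarantees based on smoothness constants are. Suppose that $J$ is continuous and nonsingular on a ball of radius $1/\omega$. Suppose also that, for all $x,z$ in this ball, the best fractional step from $x$ for the equation $F(\cdot)=F(z)$ has error at most $\frac\omega2r^2$, where $r=\|z-x\|$. Then, for $x$ in the concentric ball of half the radius and $\omega r\le10^{-4}$, the Newton step has error at most

$$200\,\omega r^2\ln\frac1{\omega r}. \tag{1.3}$$

The logarithm is necessary. Theorem 2.5 gives the sharp estimate for a general modulus of accuracy.

This result weakens the hypotheses under which Newton's method can be analysed. The affine invariant convergence theorems of Deuflhard and Heindl [2], and extensions such as [10], assume a bound on the variation of $J$. The global bounds of Nesterov [5], Polyak and Tremba [6], and Yudin and Gasnikov [12] have the form

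$$O\left(1+\frac{L\|F(x_0)\|}{\mu^2}\right)+\log_2\log_2\frac{\mu^2}{L\varepsilon}, \tag{1.4}$$

where $\varepsilon$ is the residual tolerance, $\mu$ is a lower bound for the singular values of $J$, and $L$ is the Lipschitz constant of $J$. For square $C^2$ systems with $n\ge2$, we prove (1.4) for the trust region Newton method, with an additional logarithmic term for the initial radius, when $L$ bounds only the component of $F''(x)[v,v]$ orthogonal to $J(x)v$ for unit vectors $v$. This constant never exceeds the Lipschitz constant and can be smaller by an arbitrary factor. Our numerical constants are much worse than the classical ones, and our results do not exclude gains from (1.2) on individual problems.

The main estimate is a quantitative form of the classical fact that a map preserving straight lines is projective. Reshetnyak [7] developed the analogous stability theory for conformal maps. The closest results known to us are those of Hernández [3], who bounds the second derivatives of normalized holomorphic maps of the complex ball in terms of their Schwarzian derivative, and of Kovalev [4], who derives control of length distortion from an angle condition on monotone maps. Our argument applies to real $C^1$ maps and uses only nested triangles.

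Section 2 proves the main estimate. Section 3 gives the convergence results, and Section 4 gives test functions that establish sharpness. Norms are Euclidean, and $B(x,r)$ and $\bar B(x,r)$ denote open and closed balls.

## 2 The Best Fractional Step and its Property

Define

$$s(x,z)=J(x)^{-1}\big(F(z)-F(x)\big). \tag{2.1}$$

This is the Newton step at $x$ for the equation $F(\cdot)=F(z)$. The infimum over $a$ of the distance from $z$ to $x+s/(1+a^Ts)$ is $\operatorname{dist}(z-x,\operatorname{span}\{s\})$.

We call $\varphi:(0,\infty)\to[0,\infty)$ a *modulus* if $\varphi$ is nondecreasing, $\varphi(t)/t$ is nonincreasing, and

$$\Phi(r)=\int_0^r\frac{\varphi(t)}{t}\,dt<\infty.$$

Then $\varphi(2r)\le2\varphi(r)$, $\varphi\le\Phi$, and $\Phi(t)/t$ is nonincreasing.

**Assumption 2.1** (1) $n\ge2$, and $F$ is continuously differentiable with nonsingular Jacobian on an open convex set $\Omega\subset R^n$.

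(2) There is a modulus $\varphi$ such that, for all distinct $x,z\in\Omega$,

$$\operatorname{dist}\big(z-x,\operatorname{span}\{s(x,z)\}\big)\le\varphi(\|z-x\|)\,\|z-x\|. \tag{2.2}$$

In Lemmas 2.1–2.4 we suppose that Assumption 2.1 holds, and fix $x$ and $\rho>0$ with

$$\bar B(x,3\rho)\subset\Omega,\qquad \Phi(\rho)\le\frac1{50}. \tag{2.3}$$

The steps (2.1) are unchanged by invertible affine transformations of the range. We may therefore assume that $x=0$, $F(0)=0$ and $J(0)=I$. Then $s(0,z)=F(z)$.

Let $0<r\le\rho$, and let $y,z\in\Omega$ satisfy $0<\|z-y\|\le2r$. By (2.2), $s(y,z)\ne0$, and the sine of its angle with $z-y$ is at most $2\varphi(r)\le1/25$. This angle is acute. Indeed, $s(y,y+t(z-y))^T(z-y)$ is positive for small $t>0$ and does not vanish on $(0,1]$. Hence

$$\angle\big(s(y,z),z-y\big)\le\arctan\tau,\qquad \tau=2.01\,\varphi(r)\le0.0402. \tag{2.4}$$

A *Newton path* is a curve $y(t)$ along which $F(y(t))$ is a nonconstant affine function of $t$. Since $F$ is a local diffeomorphism, such a path is $C^1$ and is determined by its initial point and this affine function. It can be continued as long as it stays in a compact subset of $\Omega$.

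**Lemma 2.1.** *Any two distinct points $p,q\in\bar B(0,\rho)$ are joined by a Newton path. Along it, the distance from $p$ increases strictly and the distance from $q$ decreases strictly.*

*Proof.* We have $F(p)\ne F(q)$ because $s(p,q)\neq0$. Consider the path with $y(0)=p$ and $F(y(t))=(1-t)F(p)+tF(q)$. It satisfies

$$(1-t)\,y'(t)=s(y(t),q),\qquad t\,y'(t)=-s(y(t),p). \tag{2.5}$$

By (2.4), $\|y(t)-q\|$ has negative derivative whenever $t<1$ and $\|y(t)-q\|\le2\rho$. Thus the path stays in $\bar B(q,\|p-q\|)\subset\bar B(0,3\rho)$ and extends to $[0,1]$. Since $s(y(1),q)=0$, we have $y(1)=q$. By uniqueness, the reversed path is the one constructed from $q$ to $p$, which gives the remaining assertion. □

**Lemma 2.2.** *For every unit vector $u$ and $0<r\le\rho$, there is exactly one point $y$ such that $\|y\|=r$ and $F(y)$ is a positive multiple of $u$. Write*

$$F(y)=\frac{u}{P(r,u)}.$$

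*Then $P(\cdot,u)$ is positive, continuous and strictly decreasing, and $rP(r,u)\to1$ as $r\to0$.*

*Proof.* The path with $y(0)=0$ and $F(y(t))=tu$ satisfies $ty'=-s(y,0)$. By (2.4), $\|y(t)\|$ increases strictly while it is at most $\rho$. Since $F$ is bounded on $\bar B(0,\rho)$, the path reaches the boundary of this ball. By Lemma 2.1, every point of the ball whose image is a positive multiple of $u$ lies on this part of the path. Thus $1/P(\cdot,u)$ is the inverse function of $t\mapsto\|y(t)\|$. The limit follows from $F(y)=y+o(\|y\|)$. □

We call a set of three unit vectors with sum zero a *triple*. Every unit vector belongs to a triple, because $n\ge2$. The next lemma compares a triangle with its medial triangle.

**Lemma 2.3.** *Let $\{u_1,u_2,u_3\}$ be a triple and $0<r\le\rho$. There is a unique $r'\in(0,\rho]$ such that*

$$P(r',-u_3)=P(r,u_1)+P(r,u_2). \tag{2.6}$$

*It depends continuously on $r$ and satisfies*

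$$\left|\frac r{2r'}-1\right|\le10\varphi(r),\qquad \frac5{12}r\le r'\le\frac58r. \tag{2.7}$$

*Proof.* Put $P_i=P(r,u_i)$ and $u=-u_3=u_1+u_2$. Let $p,q$ be the points of norm $r$ with $F(p)=u_1/P_1$ and $F(q)=u_2/P_2$. The open segment between these images contains $u/(P_1+P_2)$. Hence the Newton path from $p$ to $q$ has an interior point $z$ with

$$F(z)=\frac u{P_1+P_2}.$$

Let $w$ be the unit tangent at $z$. By Lemma 2.1, both $\|z-p\|$ and $\|q-z\|$ are at most $2r$. From (2.4) and (2.5) we obtain

$$z-p=\alpha w+e_1,\qquad q-z=\beta w+e_2,$$

where $\alpha,\beta>0$, $e_1,e_2\perp w$, $\|e_1\|\le\tau\alpha$ and $\|e_2\|\le\tau\beta$. Since $\alpha+\beta=w^T(q-p)\le2r$,

$$\left\|z-\frac{\beta p+\alpha q}{\alpha+\beta}\right\|=\frac{\|\beta e_1-\alpha e_2\|}{\alpha+\beta}\le\frac{2\tau\alpha\beta}{\alpha+\beta}\le\tau r.$$

In particular $\|z\|\le2r$. Applying (2.4) at the origin gives

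$$\|p-ru_1\|\le\tau r,\qquad \|q-ru_2\|\le\tau r,\qquad u^Tz\le\|z\|\le\sqrt{1+\tau^2}\,u^Tz.$$

As $u^Tu_1=u^Tu_2=1/2$, we get $|u^Tz-r/2|\le2\tau r$, and so

$$1-4\tau\le\frac{2\|z\|}r\le(1+4\tau)\sqrt{1+\tau^2}.$$

For $\tau\le0.0402$ this implies $|r/(2\|z\|)-1|\le4.8\tau\le10\varphi(r)\le1/5$. Thus $r'=\|z\|$ satisfies (2.7), and Lemma 2.2 gives (2.6). Uniqueness and continuity follow from the continuity and strict monotonicity of $P$ in its first argument. □

For a triple $T$, put $S(r,T)=\sum_{u\in T}P(r,u)$.

**Lemma 2.4.** *For every triple $T$ and $0<r\le\rho$,*

$$\left|\frac r3S(r,T)-1\right|\le40\,\Phi(r). \tag{2.8}$$

*Consequently, $|P(r,u)-1/r|\le5/r$ for every unit vector $u$.*

*Proof.* Put $r_\pm=r/\big(2(1\mp10\varphi(r))\big)$. Add the three relations (2.6) obtained by permuting $T$ cyclically. Their radii $r'$ lie in $[r_-,r_+]$, so monotonicity gives

$$S(r_+,-T)\le2S(r,T)\le S(r_-,-T).$$

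In terms of $m(r,T)=rS(r,T)/3$, this reads

$$(1-10\varphi(r))\,m(r_+,-T)\le m(r,T)\le(1+10\varphi(r))\,m(r_-,-T).$$

We iterate each inequality separately. The $j$th radius is at most $(5/8)^jr$, and $m\to1$ as the radius tends to zero. Moreover, $\Phi(t)-\Phi(5t/8)\ge\frac38\varphi(t)$, so that

$$10\sum_{j\ge0}\varphi\big((5/8)^jr\big)\le27\,\Phi(r).$$

Therefore $1-27\Phi(r)\le m(r,T)\le e^{27\Phi(r)}$. This gives (2.8), since $\Phi(r)\le1/50$. Finally, the three terms of $S$ are positive, so $0<rP(r,u)\le3m(r,T)\le5.4$ for a triple $T$ containing $u$. □

We can now bound the error in the length of the Newton step.

**Theorem 2.5.** *Let Assumption 2.1 and (2.3) hold, and put*

$$\Lambda(r)=\frac{12}\rho+300\int_r^\rho\frac{\Phi(t)}{t^2}\,dt.$$

*If $0<r=\|z-x\|\le\rho$, then $s=s(x,z)$ satisfies*

$$\left|\frac1{\|s\|}-\frac1r\right|\le\Lambda(r), \tag{2.9}$$

$$\|x+s-z\|\le1.1\,r\Lambda(r)\,\|s\|. \tag{2.10}$$

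*Proof.* Use the normalization above, and put $u=s/\|s\|$ and $Q(t,v)=P(t,v)-1/t$. The left side of (2.9) is $|Q(r,u)|$.

We construct radii $r=r_0<r_1<\dots<r_N\le\rho$, with associated directions $v_j=(-1)^ju$. If $r_j>5\rho/12$, we stop and set $N=j$. Otherwise, choose a triple $T_j$ containing $-v_j$, and apply Lemma 2.3 with $u_3=-v_j$. By (2.7) and the intermediate value theorem, some radius $r_{j+1}\le\rho$ is sent to $r_j$ by the map $r\mapsto r'$. Then

$$P(r_j,v_j)+P(r_{j+1},v_{j+1})=S(r_{j+1},T_j).$$

Since $r_{j+1}\ge\frac85r_j$, the construction terminates. From (2.7) and (2.8) we obtain

$$
\begin{aligned}
|Q(r_j,v_j)+Q(r_{j+1},v_{j+1})|
&\le\left|S(r_{j+1},T_j)-\frac3{r_{j+1}}\right|+\left|\frac2{r_{j+1}}-\frac1{r_j}\right|\\
&\le140\,\frac{\Phi(r_{j+1})}{r_{j+1}}\le300\int_{r_j}^{r_{j+1}}\frac{\Phi(t)}{t^2}\,dt.
\end{aligned}
$$

The last inequality holds because $\Phi(t)/t$ is nonincreasing and $300\ln(8/5)>140$. Lemma 2.4 also gives $|Q(r_N,v_N)|\le5/r_N\le12/\rho$. Summing proves (2.9).

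By (2.4) and (2.9),

$$\|x+s-z\|\le\tau\|s\|+\big|\|s\|-r\big|\le\big(\tau+r\Lambda(r)\big)\|s\|.$$

If $r\le\rho/2$, integration over $[r,2r]$ gives $r\Lambda(r)\ge150\Phi(r)$. Otherwise $r\Lambda(r)\ge6$. In both cases $\tau\le0.1\,r\Lambda(r)$, which proves (2.10). □

**Remark.** The left side of (2.9) is the norm of the smallest level vector that rescales $s$ to the correct length $r$.

If $\varphi(t)$ is a multiple of $t^\nu$ with $0<\nu<1$, then $r\Lambda(r)=O(r^\nu)$. The Newton step then has error $O(r^{1+\nu})$, the same order as is assumed for the best fractional step. If $\varphi=0$ and $\Omega=R^n$, letting $\rho\to\infty$ shows that $F$ is affine. In general, integration by parts shows that $r\Lambda(r)$ is comparable to

$$\frac r\rho+\int_0^r\frac{\varphi(t)}t\,dt+r\int_r^\rho\frac{\varphi(t)}{t^2}\,dt.$$

The same two integrals occur in Zygmund's estimate for conjugate functions [14].

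For the quadratic case we write

$$\delta(r)=200\,\omega r\ln\frac1{\omega r},\qquad\delta(0)=0.$$

**Corollary 2.6.** *Let Assumption 2.1 hold on $B(\bar x,1/\omega)$ with $\varphi(t)=\omega t/2$. Let $x\in B(\bar x,1/(2\omega))$ and $r=\|z-x\|$.*

*(1) If $\omega r\le10^{-4}$, then $\|x+s(x,z)-z\|\le\delta(r)\,r$.*

*(2) If $\omega r\le10^{-5}$ and $z\in B(\bar x,1/(2\omega))$, then $\|J(x)^{-1}J(z)-I\|\le7\delta(r)\le1/6$.*

*Proof.* We may assume $r>0$. Take $\rho=1/(25\omega)$. Then (2.3) holds and

$$\Lambda(r)=150\,\omega\left(2+\ln\frac1{25\omega r}\right)\le150\,\omega\ln\frac1{\omega r}.$$

For $\omega r\le10^{-4}$ we have $1.1\,r\Lambda(r)\le1/6$. So (2.10) gives first $\|s\|\le1.2r$, and then (1).

For (2), let $A=J(x)^{-1}J(z)$ and $\|v\|=r$. Apply (1) to the three steps in the identity

$$A\,s(z,z+v)=s(x,z+v)-s(x,z).$$

Since $\delta$ is increasing in this range and $\delta(2r)\le2\delta(r)$, we get $\|Av-v\|\le(\|A\|+5)\delta(r)r$. Thus $\|A-I\|\le6\delta(r)/(1-\delta(r))$. The conclusion follows from $\delta(r)\le0.0231$. □

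## 3 Convergence Analysis

We now show that Newton's method benefits from the existence of an accurate fractional model without using one. Write $F_k=F(x_k)$ and $J_k=J(x_k)$. The following algorithm is the method of [13] with all level vectors equal to zero, indexed so that rejected steps are counted.

**Algorithm 3.1.**

**Step 0.** Fix $0<\eta_1<\eta_2<1$, $0<\gamma_1<1<\gamma_2$, $\varepsilon>0$, $\Delta_0>0$ and $x_0$. Put $k=0$.

**Step 1.** Stop if $\|F_k\|\le\varepsilon$.

**Step 2.** Let $d_k$ minimize $\|F_k+J_kd\|$ subject to $\|d\|\le\Delta_k$, and put

$$\theta_k=\frac{\|F_k\|^2-\|F(x_k+d_k)\|^2}{\|F_k\|^2-\|F_k+J_kd_k\|^2}.$$

**Step 3.** If $\theta_k<\eta_1$, put $x_{k+1}=x_k$ and $\Delta_{k+1}=\gamma_1\Delta_k$. Otherwise put $x_{k+1}=x_k+d_k$, with $\Delta_{k+1}=\gamma_2\Delta_k$ if $\theta_k\ge\eta_2$ and $\Delta_{k+1}=\Delta_k$ if $\theta_k<\eta_2$. Increase $k$ by one and return to Step 1.

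**Assumption 3.1** (1) $n\ge2$, and $F:R^n\to R^n$ is of class $C^2$.

(2) There are $\mu,L>0$ such that, for every $x$ within distance $3\mu/L$ of the level set $\mathcal L=\{y:\|F(y)\|\le\|F_0\|\}$, the matrix $J(x)$ is nonsingular, $\|J(x)^{-1}\|\le1/\mu$, and

$$\operatorname{dist}\big(F''(x)[v,v],\operatorname{span}\{J(x)v\}\big)\le L\|v\|^2\quad\text{for all }v\in R^n. \tag{3.1}$$

The error of the model (1.2) is $\frac12F''(x)[d,d]-(a^Td)J(x)d+o(\|d\|^2)$. Hence (3.1) holds if at each point some level vector gives a model error of at most $\frac L2\|d\|^2+o(\|d\|^2)$. The usual Lipschitz condition requires this of $a=0$.

The first lemma connects (3.1) with Section 2. Its proof adapts Whitehead's convexity argument [11].

**Lemma 3.1.** *Let $n\ge2$. Suppose that on $B(\bar x,3/\omega)$ the map $F$ is $C^2$, $J$ is nonsingular, and*

$$\operatorname{dist}\big(J(y)^{-1}F''(y)[v,v],\operatorname{span}\{v\}\big)\le\omega\|v\|^2\quad\text{for all }v. \tag{3.2}$$

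*Then Assumption 2.1 holds on $B(\bar x,1/\omega)$ with $\varphi(t)=\omega t/2$.*

*Proof.* A Newton path satisfies $y''=-J(y)^{-1}F''(y)[y',y']$, so its curvature is at most $\omega$. Fix $x\in B(\bar x,1/\omega)$ and a ball $D=B(c,R)$ containing $x$, with $R<1/\omega$. Then $\bar D\subset B(\bar x,3/\omega)$. Along a Newton path in $D$, the second derivative of $\frac12\|y-c\|^2$ with respect to arc length is at least $1-\omega R>0$. Hence a path in $D$ from $x$ to $z$ satisfies

$$\|y(t)-c\|\le\max\{\|x-c\|,\|z-c\|\}. \tag{3.3}$$

Let $U$ be the set of $z\in D$ for which the solution of

$$y'=J(y)^{-1}(F(z)-F(x)),\qquad y(0)=x,$$

exists on $[0,1]$, stays in $D$ and ends at $z$. Clearly $x\in U$. The set $U$ is open, by continuous dependence on $z$ and local injectivity of $F$. It is also closed in $D$. Indeed, if $z_j\in U$ and $z_j\to z\in D$, then by (3.3) the corresponding solutions lie in one compact subset of $D$. Their derivatives are bounded, so a subsequence converges uniformly to the required solution for $z$. Therefore $U=D$.

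Now let $z=x+d$ with $0<\ell=\|d\|<2/\omega$, and put $b=(\omega^{-2}-\ell^2/4)^{1/2}$. Take $c=x+d/2+w$, where $w\perp d$ and $\|w\|<b$, and choose $R$ with $\|x-c\|=\|z-c\|<R<1/\omega$. Then $s=s(x,z)=y'(0)$ is nonzero, and (3.3) gives $s^T(d/2+w)\ge0$. Since $w$ is arbitrary, the angle between $s$ and $d$ is at most $\arctan(\ell/(2b))=\arcsin(\omega\ell/2)$. This is (2.2). □

Under Assumption 3.1, condition (3.2) holds with $\omega=L/\mu$. So Corollary 2.6 applies around every $\bar x\in\mathcal L$. We use this value of $\omega$ up to the end of Theorem 3.5.

**Lemma 3.2.** *Let Assumption 3.1 hold, $x\in\mathcal L$, and $0<\ell=\|d\|\le10^{-5}/\omega$. Then*

$$F(x+d)=F(x)+(1+\beta)J(x)d+e,\qquad|\beta|\le\delta(\ell)+\omega\ell,\quad\|e\|\le L\ell^2. \tag{3.4}$$

*Proof.* Let $g(t)=J(x+td)d$ for $0\le t\le1$. By (3.1), $g'=\alpha g+N$, where $\alpha$ is a continuous scalar function, $N\perp g$ and $\|N\|\le L\ell^2$. With $E(t)=\exp\int_0^t\alpha$, we have

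$$g(t)=E(t)\left(J(x)d+\int_0^t\frac{N(\sigma)}{E(\sigma)}\,d\sigma\right). \tag{3.5}$$

Multiply (3.5) by $J(x)^{-1}$. By Corollary 2.6(2), the left side then has norm between $5\ell/6$ and $7\ell/6$. As long as $E\ge1/2$ on $[0,t]$, the bracket differs from $d$ by at most $2\omega\ell^2$, which forces $0.8\le E(t)\le1.2$. Since $E(0)=1$, these bounds hold on $[0,1]$ by continuity.

Integrating (3.5) gives the identity in (3.4), with $1+\beta=\int_0^1E$ and $\|e\|\le\frac34L\ell^2$. Finally, $\beta d=s(x,x+d)-d-J(x)^{-1}e$, so Corollary 2.6(1) gives the bound on $\beta$. □

The term $\beta J(x)d$ may be much larger than $L\ell^2$. The next lemma shows that it does not disturb the ratio test.

**Lemma 3.3.** *Let Assumption 3.1 hold. Every accepted step of Algorithm 3.1 satisfies*

$$\|F_k\|-\|F_{k+1}\|\ge\frac{\eta_1}2\min\{\|F_k\|,\mu\Delta_k\}. \tag{3.6}$$

*Moreover, there is $c_1\in(0,10^{-5}]$, depending only on $\eta_2$, such that $\omega\|d_k\|\le c_1$ implies $\theta_k\ge\eta_2$.*

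*Proof.* All iterates lie in $\mathcal L$. Put $f=\|F_k\|$, $\ell=\|d_k\|$, $w=J_kd_k$ and $\Pi=f^2-\|F_k+w\|^2$. The Newton step $s_k=-J_k^{-1}F_k$ satisfies $\mu\|s_k\|\le f$. If $\|s_k\|\le\Delta_k$, then $d_k=s_k$. Otherwise, comparison with $\Delta_ks_k/\|s_k\|$ gives $f-\|F_k+w\|\ge\mu\Delta_k$. In both cases

$$\Pi\ge f\min\{f,\mu\Delta_k\}\ge f\mu\ell. \tag{3.7}$$

An accepted step has $2f(f-\|F_{k+1}\|)\ge\eta_1\Pi$, which proves (3.6).

Now let $\omega\ell\le10^{-5}$. Since $td_k$ is feasible for $0\le t\le1$, the number $b=-(F_k+w)^Tw$ is nonnegative. Also $\Pi=2b+\|w\|^2$. With $\beta$ and $e$ from Lemma 3.2,

$$f^2-\|F_k+(1+\beta)w\|^2=\Pi+2\beta b-\beta^2\|w\|^2\ge(1-|\beta|)\Pi\ge0.$$

Adding $e$ to $F_k+(1+\beta)w$ therefore increases its squared norm by at most $2f\|e\|+\|e\|^2$. Since $\|e\|\le\omega\ell\cdot\mu\ell\le f$, this is at most $3\omega\ell\,\Pi$ by (3.7). Hence $\theta_k\ge1-\delta(\ell)-4\omega\ell$. The right side depends only on $\omega\ell$ and tends to $1$ as $\omega\ell\to0$. □

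**Lemma 3.4.** *Let $0\le t_0\le10^{-5}$ and $0\le t_{k+1}\le240\,t_k^2\ln(1/t_k)$, where the right side is zero if $t_k=0$. Then $t_{k+1}\le t_k/2$ and $2t_k\le16^{-2^k}$.*

*Proof.* The function $\kappa(t)=480\,t\ln(1/t)$ increases on $[0,10^{-5}]$, and $2t\le\kappa(t)\le1/16$ there. For $t>0$ in this interval, $t'=t\kappa(t)/2$ lies in $[t^2,t/2]$. Hence $\kappa(t')\le960\,t'\ln(1/t)=\kappa(t)^2$. By induction, $t_{k+1}\le t_k/2$ and $\kappa(t_{k+1})\le\kappa(t_k)^2$. □

**Theorem 3.5.** *Let Assumption 3.1 hold and $0<\varepsilon\le\mu^2/(2L)$. Then Algorithm 3.1 stops after at most*

$$C\left(1+\left|\ln\frac{L\Delta_0}\mu\right|+\frac{L\|F_0\|}{\mu^2}\right)+\log_2\log_2\frac{\mu^2}{L\varepsilon} \tag{3.8}$$

*iterations, where $C$ depends only on $\eta_1,\eta_2,\gamma_1,\gamma_2$.*

*Proof.* We bound the lengths of three phases, any of which may be cut short by termination. Put $\Delta_*=c_1/\omega$. By Lemma 3.3, the radius is multiplied by $\gamma_2$ whenever $\Delta_k\le\Delta_*$. Thus there is an index

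$$k_0\le1+|\ln(\Delta_0/\Delta_*)|/\ln\gamma_2$$

such that $\Delta_k\ge\gamma_1\Delta_*$ for all $k\ge k_0$.

Next consider the iterations from $k_0$ onward for which $\|F_k\|>\mu\gamma_1\Delta_*$. Suppose that $N_a$ of them have been accepted and $N_r$ rejected. By (3.6) and the radius update,

$$N_a\le\frac{2\|F_0\|}{\eta_1\gamma_1\mu\Delta_*}=\frac2{\eta_1\gamma_1c_1}\cdot\frac{L\|F_0\|}{\mu^2},\qquad \gamma_1\Delta_*\le\Delta_0\gamma_2^{k_0+N_a}\gamma_1^{N_r}.$$

Hence $\|F_{k_1}\|\le\mu\gamma_1\Delta_*$ at some index $k_1\ge k_0$ that is bounded by the first term of (3.8).

For $k\ge k_1$, the Newton step has length at most $\gamma_1\Delta_*\le\Delta_k$. It is therefore the trial step, and it is accepted. Put $t_k=L\|F_k\|/\mu^2$, so that $\omega\|d_k\|\le t_k\le10^{-5}$. Lemma 3.2 gives $F_{k+1}=-\beta F_k+e$, whence

$$t_{k+1}\le\big(200\ln(1/t_k)+2\big)t_k^2\le240\,t_k^2\ln(1/t_k).$$

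By Lemma 3.4, $t_{k_1+j}\le2^{-2^j}$. This gives (3.8), after the rounding is absorbed into $C$. □

The semilocal result needs neither second derivatives nor a bound on $J^{-1}$.

**Theorem 3.6.** *Let Assumption 2.1 hold on $B(x_0,1/\omega)$ with $\varphi(t)=\omega t/2$, and suppose that $\omega\|J_0^{-1}F_0\|\le10^{-5}$. Then the iterates $x_{k+1}=x_k-J_k^{-1}F_k$ are well defined and converge to a solution $x^*$ of (1.1). The errors $r_k=\|x_k-x^*\|$ satisfy*

$$\omega r_k\le16^{-2^k},\qquad r_{k+1}\le\delta(r_k)\,r_k. \tag{3.9}$$

*Proof.* Put $s_k=-J_k^{-1}F_k$ and $t_k=\omega\|s_k\|$. We have

$$s_{k+1}=-J_{k+1}^{-1}J_k\big(s(x_k,x_{k+1})-s_k\big).$$

If $t_k\le10^{-5}$ and $x_k,x_{k+1}\in B(x_0,1/(2\omega))$, Corollary 2.6 gives

$$t_{k+1}\le\tfrac76\,\delta(\|s_k\|)\,t_k\le240\,t_k^2\ln(1/t_k).$$

By Lemma 3.4 and induction, each step is at most half as long as the preceding one, and the iterates stay in $\bar B(x_0,2\|s_0\|)$. They converge to a point $x^*$, with $\omega r_k\le2t_k\le16^{-2^k}$. Since $F_k=-J_ks_k\to0$, we have $F(x^*)=0$. The second inequality in (3.9) is Corollary 2.6(1) with $z=x^*$. □

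**Remark.** By Lemma 3.1, Theorem 3.6 applies to a $C^2$ map in dimension $n\ge2$ whose Jacobian is nonsingular and whose Newton paths have curvature at most $\omega$ in $B(x_0,3/\omega)$. No bound on the acceleration along those paths is needed.

## 4 Test Functions

We examine three functions analytically. The first shows that Theorem 2.5 is sharp. By scaling, it suffices to take $\rho=1$.

**Function 1.** Let $n\ge2$, let $\varphi$ be any modulus with $\Phi(1)\le1/50$, and let $u$ be a unit vector. On $\Omega=B(0,4)$ define

$$F(x)=\frac x{h(x)},\qquad h(x)=1+c\big(\Phi(r)+\chi(r)\,u^Tx\big),\qquad\chi(r)=1+\int_r^1\frac{\varphi(t)}{t^2}\,dt,$$

where $r=\|x\|$ and $h(0)=1$.

**Theorem 4.1.** *There is an absolute constant $c>0$ for which Function 1 satisfies Assumption 2.1 with modulus $\varphi$, and*

$$\frac1{\|s(0,ru)\|}-\frac1r\ge c\left(1+\int_r^1\frac{\Phi(t)}{t^2}\,dt\right),\qquad0<r\le1. \tag{4.1}$$

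*If $\varphi(t)=t/50$, then Newton's method, started at any sufficiently small nonzero multiple of $u$, converges to the root $0$ with*

$$\lim_{k\to\infty}\frac{\|x_{k+1}\|}{\|x_k\|^2\ln(1/\|x_k\|)}=\frac c{50}. \tag{4.2}$$

*Proof.* In this proof $C$ denotes absolute constants. For $x\ne0$,

$$\nabla h(x)=c\left(\frac{\varphi(r)}{r^2}x+\chi(r)u-\frac{\varphi(r)}{r^3}(u^Tx)x\right).$$

The functions $\varphi(r)$, $\Phi(r)$ and $r\chi(r)$ are bounded by $C$ on $(0,4)$ and tend to zero with $r$, the last by dominated convergence. Hence $|h-1|$ and $r\|\nabla h\|$ are at most $Cc$ and tend to zero at the origin. For small $c$ it follows that $F$ is $C^1$, with

$$J(x)=\frac1hI-\frac1{h^2}x\nabla h^T\quad(x\neq0),\qquad J(0)=I,\qquad\|J(x)-I\|\le Cc.$$

In particular, $J$ is nonsingular and $\|s(x,z)\|\ge\frac12\|z-x\|$. A modulus is locally Lipschitz on $(0,\infty)$, with $0\le\varphi'(r)\le\varphi(r)/r$ almost everywhere. So $\nabla h$ has local Lipschitz constant at most $Cc\,\varphi(r)/r^2$ at $x\neq0$.

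Let $d=z-x$ and $\ell=\|d\|>0$. If the line through $x$ and $z$ contains the origin, then $s(x,z)$ is parallel to $d$, and (2.2) holds. Otherwise, let $b>0$ be the distance of this line from the origin. Direct substitution gives

$$s(x,z)=\frac{h(x)}{h(z)}\left(d-\frac{E}{h(x)-x^T\nabla h(x)}\,x\right),\qquad E=h(z)-h(x)-\nabla h(x)^Td.$$

The component of $x$ orthogonal to $d$ has norm $b$. Put $R(\sigma)=\|x+\sigma d/\ell\|$. Using $\varphi(R)\le\varphi(\ell)(1+R/\ell)$, we find

$$
\begin{aligned}
\sin\angle\big(s(x,z),d\big)&\le C\,\frac{b|E|}\ell\le Cc\int_0^\ell\frac{b\,\varphi(R)}{R^2}\,d\sigma\\
&\le Cc\,\varphi(\ell)\int_0^\ell\left(\frac b{R^2}+\frac b{R\ell}\right)d\sigma\le Cc\,(\pi+1)\,\varphi(\ell).
\end{aligned}
$$

The last step uses $R(\sigma)^2=b^2+(\sigma-\sigma_0)^2$ for some $\sigma_0$. This proves (2.2) when $c$ is small enough.

Since $s(0,ru)=ru/h(ru)$, integration by parts gives

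$$\frac1{\|s(0,ru)\|}-\frac1r=c\left(\frac{\Phi(r)}r+\chi(r)\right)=c\left(1+\Phi(1)+\int_r^1\frac{\Phi(t)}{t^2}\,dt\right),$$

which implies (4.1).

Finally, the Newton iteration for $F(x)=0$ is

$$x\longmapsto-\frac{x^T\nabla h(x)}{h(x)-x^T\nabla h(x)}\,x,$$

and it preserves the line spanned by $u$. For $\varphi(t)=t/50$ and $x=\pm ru$, we have $|x^T\nabla h(x)|=\frac c{50}r\ln(1/r)+O(r)$, while the denominator tends to $1$ as $r\to0$. This proves convergence and (4.2). □

Thus (2.9) and (2.10) are sharp up to absolute constants, simultaneously for all $r\le\rho$. Theorem 3.6 applies to the last example with $\omega=1$ and $x_0$ near $0$. Hence the logarithm in (1.3) cannot be removed, and the R-quadratic convergence in Theorem 3.6 cannot be improved to Q-quadratic convergence.

**Function 2.** For $K\ge1$, with subscripts now denoting coordinates, let

$$F(x)=\big(Kg(x_1),x_2,\dots,x_n\big)^T,\qquad g(t)=2t+\cos t-1.$$

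Here $g'\ge1$, $|g''|\le1$, and

$$F''(x)[v,v]-\frac{g''(x_1)}{g'(x_1)}\,v_1J(x)v=-\frac{g''(x_1)}{g'(x_1)}\,v_1(0,v_2,\dots,v_n)^T.$$

So Assumption 3.1 holds with $\mu=1$ and $L=1/2$ for every $K$. The Lipschitz constant of $J$ is $K$ on every neighborhood of the root. The constant in Theorem 3.5 can therefore be smaller than the Lipschitz constant by an arbitrary factor.

**Function 3.** Let

$$F(x)=\frac{x}{\sqrt{1+K^2\|x\|^2}},\qquad K>0.$$

The Newton iteration is $x\mapsto-K^2\|x\|^2x$. It diverges from $\|x_0\|=2/K$, although its first step has length only $10/K$. For $n=1$, condition (2.2) holds with $\varphi=0$ for all $x$ and $z$. For $n\ge2$, it holds with $\varphi=0$ for all $x$ and the single solution $z=0$. Letting $K\to\infty$ shows that neither the condition $n\ge2$ nor the uniformity in the right-hand side can be dropped from Theorems 2.5 and 3.6.
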